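\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Parallel Complexity of Growth with Evaporation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Solid-on-solid growth can be simulated in polylogarithmic parallel time
because it reduces to finding minimum weight paths. We ask what happens
when particles may also {\em evaporate}, so that this reduction is lost.
For the {\em single-step model\/} on a segment with pinned ends, which is
the asymmetric simple exclusion process, a fast algorithm still exists.
For every fixed rational ratio $q$ of evaporation to deposition, we sample
the surface exactly after a given number of steps in expected time
$O(\log^3 N)$ using $O(N^3\log N)$ processors. Here $N$ is the length of
the segment plus the number of steps. The algorithm rests on a parallel
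procedure for sampling products in the Hecke algebra. When $1/q$ is a prime
power, the entire history can be sampled in time $O(\log^2N)$. On general
graphs, with the initial surface as part of the input, the answer is the
opposite. For every fixed $q>0$, neither the single-step model nor the
{\em restricted solid-on-solid model\/} has a fast approximate sampler,
unless every problem in {\bf P} has a fast randomized parallel algorithm.
\end{abstract}

\section{Introduction}
\label{se-intro}

A crystal growing from a vapor loses atoms as well as gaining them. Lattice
models of growth often leave the losses out, in the expectation that they
change only constants as long as deposition is the faster process. For the
one-dimensional single-step model~\cite{MeRaSaBa,PlRaLi} this expectation
is now a theorem: the scaling limit is the Kardar--Parisi--Zhang (KPZ)
fixed point whenever the ratio $q$ of evaporation to deposition is less
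than one (see~\cite{AgCoHe} and the references there).

It is much less clear that evaporation is harmless from a computational
point of view. Machta and Greenlaw~\cite{MaGr} showed that invasion
percolation, Eden growth, ballistic deposition and restricted
solid-on-solid (RSOS) growth have {\em fast\/} parallel algorithms on every
graph. These run in polylogarithmic time on polynomially many processors,
so the four models are not intrinsically history dependent. All four are
irreversible, and the algorithms rely on this. In a solid-on-solid model a
deposition replaces a height by a minimum involving its neighbors, and
nested minima describe a minimum weight path. An evaporation replaces a
height by a maximum. Circuits containing both operations can carry out
arbitrary computations.

This paper asks whether evaporation makes growth history dependent. The
answer depends on the substrate. Throughout, $q$ is a fixed rational number
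and $N$ is the size of the substrate plus the number of steps.

\begin{itemize}
\item For the single-step model on a segment with pinned ends, the final
surface can be sampled exactly in expected time $O(\log^3N)$, for every $q$
and every initial surface (Theorem~\ref{th-main}). The same algorithm
samples the final state of the multi-species asymmetric simple exclusion
process (ASEP) on a segment, and the outgoing arrows of the colored
stochastic six-vertex model in a rectangle.

\item For the same growth model with $1/q$ a prime power, the entire
history can be sampled exactly in time $O(\log^2N)$ (Theorem~\ref{th-rank}).

\item On general graphs with given initial surfaces, sampling either the
RSOS model or the single-step model is {\bf P}-hard for every $q>0$, even
with a constant error (Theorem~\ref{th-hard}).
\end{itemize}

The first of these is the main result. To our knowledge, fast algorithms
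for ASEP were available only at $q=0$, by minimum weight paths, and at
$q=1$, where the process is a product of random transpositions. For
intermediate $q$ the process has no exact variational
form~\cite{AgCoHe}. General methods for parallelizing single-site dynamics,
such as that of Liu and Yin~\cite{LiYi}, take time at least proportional to
the number of updates per site. On a segment of length $L$ the KPZ time
scale is $L^{3/2}$ updates per site, so these methods are not fast here.

The third result differs in kind from the {\bf P}-completeness theorems for
diffusion-limited aggregation and related models~\cite{Mac,MaGr2}. Those
treat the random numbers of a particular simulation as input. As is
stressed in~\cite{MaGr}, they leave open the possibility that another
method samples the same distribution quickly. Theorem~\ref{th-hard} applies
to all samplers.

The main algorithm summarizes an interval of time by a single random
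permutation and merges neighboring summaries in a binary tree. Doubling of
this kind is standard for a single random walk~\cite{Te,AnHuSaSc}. That a
permutation is an adequate summary follows from the known connection
between ASEP and the Hecke algebra~\cite{AlDrHeRi,Bu}. The merging operation
is the random product that Tikhonov~\cite{Tik} calls the $q$-Demazure
product. At $q=0$ it is deterministic, and Tiskin~\cite{Tis} computes it by
divide and conquer; his algorithm suggested our decomposition into
shuffles. The new step is to sample the product quickly when $q>0$. We
reduce it to greedy matching problems whose solutions are pieces of the
infinite Mallows permutation of Gnedin and Olshanski~\cite{GnOl}. The
renewal structure of that permutation, used for other purposes by Basu and
Bhatnagar~\cite{BaBh}, lets us solve these problems in parallel.

Section~\ref{se-parallel} fixes the model of computation.
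Section~\ref{se-growth} defines the growth models and relates them to the
Hecke algebra. The algorithms are in Section~\ref{se-algorithms} and the
hardness proof is in Section~\ref{se-hard}. Section~\ref{se-discussion}
describes the cases that remain open.

\section{Parallel computation}
\label{se-parallel}

\subsection{The probabilistic P-RAM}
\label{su-pram}

We use the probabilistic concurrent read, exclusive write (CREW) P-RAM
of~\cite{MaGr}. Its processors run synchronously and share a memory. Each
can draw a uniform element of $\{1,\ldots,M\}$ in one step, for $M$ bounded
by a polynomial in the input size.

Three standard subroutines are needed. The prefix sums of $n$ integers can
be found in time $O(\log n)$ with $n$ processors. The same bounds hold for
listing the first $n$ iterates of a point under a map $f$ of an $n$-element
set: one tabulates $f,f^2,f^4,\ldots$, and processor $j$ then follows the
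binary expansion of $j$. This is called {\em pointer jumping}. Finally, the
rank of an $n\times n$ matrix over a fixed finite field can be found in
time $O(\log^2n)$ with polynomially many processors~\cite{Mu}.

\subsection{{\bf P}-completeness and sampling}
\label{su-pcomplete}

The class {\bf BPNC} consists of the decision problems that have a fast
randomized parallel algorithm with error probability at most $1/3$. It is
believed not to contain {\bf P}; see~\cite{GrHoRu} for background on
{\bf P}-completeness. A sampler has {\em error\/} $\epsilon$ if its output
is within total variation distance $\epsilon$ of the required distribution.

Our hardness proof starts from the following problem.

\begin{description}
\item[Input:] A bipartite graph $H$ with vertices $1,\ldots,n$.
\item[Question:] Visit the vertices in order, and select each one that has
no previously selected neighbor. Is vertex $n$ selected?
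\end{description}

\noindent
The selected vertices form the {\em lexicographically first maximal
independent set}. Miyano~\cite{Mi} proved that this problem is
{\bf P}-complete for bipartite graphs.

\section{Growth models with evaporation}
\label{se-growth}

\subsection{Solid-on-solid growth on general graphs}
\label{su-sos}

The substrate is a finite graph $G=(V,E)$. A {\em surface\/} is a function
$h:V\rightarrow\mathbb{Z}$ that obeys a constraint on every bond. In the
RSOS model~\cite{KiKo} neighboring heights differ by at most one, and
heights change in units of $\delta=1$. In the single-step model neighboring
heights differ by exactly one, and $\delta=2$. One step of either model is
the following.

\begin{quote}
Choose a site $i$ uniformly. Propose $h(i)\leftarrow h(i)+\delta$ with
probability $1/(1+q)$, and otherwise propose $h(i)\leftarrow h(i)-\delta$.
Make the move if it is {\em legal}, that is, if the result is a surface.
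\end{quote}

\noindent
We write $h_t$ for the surface after $t$ steps and $K$ for the total number
of steps. Replacing $h$ by $-h$ replaces $q$ by $1/q$, so we assume
$0\le q\le1$.

A proposed deposition has the effect
\[
h(i)\leftarrow\min\Bigl[\,h(i)+\delta,\ \min_{\{i,j\}\in E}h(j)+1\,\Bigr].
\]
Thus at $q=0$, once the sites have been chosen, $h_K(i)$ is the weight of a
minimum weight path in a space-time graph. The method of~\cite{MaGr} then
gives a fast algorithm for both models on every substrate.

\subsection{The single-step model on a segment}
\label{su-segment}

Let the substrate be the path $0,1,\ldots,L$ with its ends pinned, so that
$i$ is chosen from $1,\ldots,L-1$. A single-step surface is described by
$h(0)$ and a binary word $\eta$, where $\eta(j)=1$ if $h(j)>h(j-1)$. A
deposition at $i$ changes $01$ to $10$ in positions $i,i+1$, and an
evaporation does the reverse. This is ASEP with closed boundaries.

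We shall also need words of length $L$ with letters in $\{0,\ldots,L\}$.
Let $T_i$ be the stochastic matrix on such words that describes the
following move. If $\eta(i)<\eta(i+1)$ the two letters are exchanged, and
otherwise they are exchanged with probability $q$. Rows of matrices are
indexed by the starting word, so products are read from left to right.
Given the site $i$, one step of the growth model has transition matrix
\begin{equation}
\label{eq-step}
\frac{1}{1+q}\,T_i+\frac{q}{1+q}\,I .
\end{equation}
A useful way to carry out $T_i$ is to toss a coin first. With probability
$1-q$ the move is {\em marked}, and the larger of the two letters is put on
the left. With probability $q$ it is unmarked, and the letters are exchanged.

\subsection{Random products and the Hecke algebra}
\label{su-hecke}

The matrices $T_i$ satisfy the Hecke relations~\cite{AlDrHeRi,Bu}
\begin{gather*}
T_i^2=(1-q)T_i+qI,\qquad T_iT_{i+1}T_i=T_{i+1}T_iT_{i+1},\\
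T_iT_j=T_jT_i\quad\mbox{for }|i-j|>1 .
\end{gather*}
We regard a permutation $w$ as the word $w(1)\cdots w(L)$. A {\em reduced
expression\/} for $w$ is a sequence of adjacent exchanges that turns
$12\cdots L$ into $w$ and exchanges no pair of letters twice. If the
exchanges are at $i_1,\ldots,i_m$, put $T_w=T_{i_1}\cdots T_{i_m}$. It is a
standard consequence of the last two relations that $T_w$ does not depend
on the reduced expression.

A permutation can now serve both as the label of a matrix and as a word on
which matrices act. The two roles are linked by the identity
\begin{equation}
\label{eq-product}
T_uT_v=\sum_w T_v(u,w)\,T_w ,
\end{equation}
in which $T_v(u,w)$ is the probability that $T_v$ takes the word $u$ to the
word $w$. To check it, let $u'$ be $u$ with positions $i$ and $i+1$
exchanged. If $u(i)<u(i+1)$, then $T_uT_i=T_{u'}$. Otherwise
$T_u=T_{u'}T_i$, and the first relation gives $T_uT_i=(1-q)T_u+qT_{u'}$. In
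both cases $T_uT_i=\sum_wT_i(u,w)T_w$. Repeating this along a reduced
expression for $v$ gives Eq.~(\ref{eq-product}).

\section{Fast parallel algorithms on a segment}
\label{se-algorithms}

In this section $N=L+K$. There are two algorithms. The first works for
every $q$ and produces the final state. The second works for special values
of $q$ and produces all of the intermediate states as well.

\subsection{An algorithm based on random permutations}
\label{su-permutations}

\begin{theorem}
\label{th-main}
Fix a rational $q\in[0,1]$ and a constant $a>0$. The input consists of a
word $\eta\in\{0,\ldots,L\}^L$, sites $i_1,\ldots,i_K\in\{1,\ldots,L-1\}$,
and rationals $p_1,\ldots,p_K\in[0,1]$ with denominators polynomial in $N$.
A probabilistic CREW P-RAM with $O(N^3\log N)$ processors can sample
exactly from row $\eta$ of
\begin{equation}
\label{eq-target}
\prod_{t=1}^K\bigl(p_tT_{i_t}+(1-p_t)I\bigr).
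\end{equation}
Its running time is $O(\log^3N)$ in expectation, and also with probability
at least $1-N^{-a}$. The implied constants depend on $q$ and $a$.
\end{theorem}

By Eq.~(\ref{eq-step}), choosing the $i_t$ independently and uniformly and
setting $p_t=1/(1+q)$ gives an exact sample of the single-step surface
$h_K$. Multi-species ASEP and the colored stochastic six-vertex model are
also products of the form~(\ref{eq-target}); see~\cite[Section~3]{Bu}. The
proof occupies Sections~\ref{su-doubling}--\ref{su-shufflealg}.

\subsubsection{Doubling the time interval}
\label{su-doubling}

For a word $\xi$ and a permutation $v$, let APPLY$(\xi,v)$ return a sample
from $T_v(\xi,\cdot)$, using fresh random numbers at each call. By appending
steps with $p_t=0$ we may assume that $K$ is a power of two.

\begin{tabbing}
{\bf Parallel Doubling Algorithm}\\
\hspace*{.25in}\={\bf beg}\={\bf in}\\
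\>\>1. \=In parallel for $1\le t\le K$, let $w_{0,t}$ be the transposition
of $i_t$ and $i_t+1$\\
\>\>\>with probability $p_t$, and the identity otherwise.\\
\>\>2.\>For $l\leftarrow1$ to $\log_2K$, in parallel for $1\le t\le K/2^l$,\\
\>\>\>\hspace*{.25in}$w_{l,t}\leftarrow$ APPLY$(w_{l-1,2t-1},\,w_{l-1,2t})$.\\
\>\>3.\>Output APPLY$(\eta,w)$, where $w=w_{\log_2K,1}$.\\
\>{\bf end}.
\end{tabbing}

We verify that the output has the right law. The expectation of the random
matrix $T_{w_{0,t}}$ is the $t^{\rm th}$ factor of~(\ref{eq-target}). In
Step~2 the two arguments $u,v$ of a call are independent. If $w'$ is the
result of the call, Eq.~(\ref{eq-product}) says that
$\E[T_{w'}\mid u,v]=T_uT_v$. Hence $\E[T_{w'}]=\E[T_u]\,\E[T_v]$. By
induction on $l$, the permutation $w$ in Step~3 has $\E[T_w]$ equal to the
product~(\ref{eq-target}). The output has law $\E[T_w](\eta,\cdot)$, as
required.

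It remains to implement APPLY. At $q=1$ it simply returns the word
$j\mapsto\xi(v(j))$, so from now on $q<1$. A reduced expression for $v$ can
have parallel depth of order $L$, and we cannot afford to follow it move by
move.

\subsubsection{Reduction to shuffles}
\label{su-shuffles}

A {\em shuffle\/} acts on a block of consecutive positions that is divided
into a left part and a right part. It interleaves the two parts and keeps
the order within each.

For $0\le k\le\lceil\log_2L\rceil$, cut the word $12\cdots L$ into blocks
of length $2^k$, the last of which may be shorter. Rearrange each block
into the order in which its letters occur in $v$, and call the result
$v_k$. Then $v_0$ is the identity and the last $v_k$ is $v$. As in merge
sort, $v_k$ is obtained from $v_{k-1}$ by one shuffle in each block. Two
letters can be exchanged only at the first stage at which they share a
block. Consequently, reduced expressions for the shuffles concatenate to a
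reduced expression for $v$.

Thus $T_v$ can be applied in $\lceil\log_2L\rceil$ {\em layers}, each
consisting of shuffles on disjoint blocks. The shuffles in a layer are
found by comparing all pairs of letters and counting, in time $O(\log L)$
with $L^2$ processors.

\subsubsection{Shuffles and greedy matchings}
\label{su-matchings}

Draw a shuffle of a block of length $n$ as a set of crossing wires. The
wire starting $r$ places to the left of the division is called {\em row\/}
$r$, and the wire starting $c$ places to its right is {\em column\/} $c$.
Row $r$ crosses columns $1,\ldots,\lambda_r$, where
$\lambda_1\ge\lambda_2\ge\cdots$. The crossings are therefore the cells of
a Young diagram
\[
\Lambda=\{(r,c)\mid 1\le c\le\lambda_r\}.
\]
Moving row 1 past its columns, then row 2, and so on, is a reduced
expression for the shuffle.

Place the letters of the input word on the wires, and mark each cell
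independently with probability $1-q$. By Section~\ref{su-segment}, we must
compute the result of the following rule. At an unmarked cell both wires
keep their letters. At a marked cell the column, which leaves on the left,
takes the larger letter and the row takes the smaller.

For a threshold $\theta\in\{0,\ldots,L-1\}$, replace each letter by $1$ if
it exceeds $\theta$ and by $0$ otherwise. This commutes with taking maxima
and minima. We may therefore treat the $L$ thresholds separately,
{\em using the same marks for all of them}. The final letter on a wire is
the sum of its $L$ final bits.

Fix $\theta$. Bits change only at a marked cell where the row carries $1$
and the column carries $0$. From then on that row carries $0$ and that
column carries $1$. Call a row {\em active\/} if it starts with $1$ and a
column active if it starts with $0$. The other wires never change and
affect nothing. Delete them, and renumber the active rows and columns in
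order. The remaining cells form a Young diagram $\Lambda_\theta$. The wires
whose bits change are the rows and columns of the {\em chosen\/} cells,
which are defined recursively by the rule
\begin{equation}
\label{eq-greedy}
\parbox{4.3in}{a cell is chosen if and only if it is marked and no earlier
cell in its row or column is chosen.}
\end{equation}
In other words, each row in turn is matched to the first unmatched column
with which it shares a marked cell.

No fast algorithm is known for greedy matching in general, since the
problem is equivalent to evaluating comparator circuits~\cite{MaSu}. Here
we can use the randomness of the marks and the shape of the diagram.
Append extra rows and columns, active for every $\theta$, and mark all
cells outside $\Lambda$ independently with probability $1-q$ as well. For
a given input word and a given $\theta$, the renumbered cells then form a
quadrant with independent marks. Rule~(\ref{eq-greedy}) on the whole
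quadrant chooses, almost surely, one cell $(r,\sigma(r))$ in each row.

If a cell lies in $\Lambda_\theta$, so do all earlier cells in its row and
column. By induction, the cells chosen in $\Lambda_\theta$ are exactly the
cells $(r,\sigma(r))$ that lie in $\Lambda_\theta$. It is therefore enough
to compute $\sigma(1),\ldots,\sigma(n)$.

\subsubsection{Cut points}
\label{su-cuts}

For $k\ge0$, let $\sigma_k$ be the matching given by rule~(\ref{eq-greedy})
after the first $k$ rows and the first $k$ columns have been deleted. Let
$g_k$ be the least $g\ge1$ such that $\sigma_k$ maps $\{k+1,\ldots,k+g\}$
onto itself. If $\sigma$ maps $\{1,\ldots,k\}$ onto itself, we call $k$ a
{\em cut point}. In that case $\sigma$ agrees with $\sigma_k$ on all later
rows. Hence the cut points are
\begin{equation}
\label{eq-cuts}
k_0=0,\qquad k_{j+1}=k_j+g_{k_j},
\end{equation}
and $\sigma(r)=\sigma_{k_j}(r)$ for $k_j<r\le k_{j+1}$.

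The permutation $\sigma$ is the infinite Mallows permutation
of~\cite{GnOl}, and its cut points are the regeneration times
of~\cite{BaBh}. We include a proof of the estimate that we need.

\begin{lemma}
\label{le-cut}
For each $q\in[0,1)$ there are constants $C,\gamma>0$ such that
$\Pr(g_k>g)\le Ce^{-\gamma g}$ for all $k$ and $g$.
\end{lemma}

All the $g_k$ have the same law, so take $k=0$. Suppose row $r$ takes the
$X_r^{\rm th}$ of the columns still unmatched. The marks in this row are
independent of earlier rows, so the $X_r$ are independent and
$\Pr(X_r>m)=q^m$. Put $Y_0=0$ and $Y_r=\max_{s\le r}\sigma(s)-r$. This is
the number of unmatched columns that precede the last matched one.
Considering the cases $X_r\le Y_{r-1}$ and $X_r>Y_{r-1}$ gives
\begin{equation}
\label{eq-overshoot}
Y_r=\max(Y_{r-1},X_r)-1 ,
\end{equation}
and $g_0$ is the first $r\ge1$ with $Y_r=0$.

Set $r_0=0$ and $z_0=1$. Define $r_{j+1}=r_j+z_j$ and
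$z_{j+1}=Y_{r_{j+1}}$, stopping at the first index $J$ with $z_J=0$. Then
$g_0\le z_0+\cdots+z_{J-1}$. Since $Y_{r_j}\le z_j$, iterating
Eq.~(\ref{eq-overshoot}) gives
\[
z_{j+1}=\max_{1\le m\le z_j}\bigl(X_{r_{j+1}+1-m}-m\bigr).
\]
Given the first $r_j$ rows, $z_{j+1}$ is therefore stochastically dominated
by $\chi=\sup_{m\ge1}(X'_m-m)$, where the $X'_m$ are independent copies of
$X_1$. We have
\[
\Pr(\chi=0)=\prod_{m\ge1}(1-q^m)>0,\qquad
\Pr(\chi>z)\le\frac{q^{z+1}}{1-q}.
\]
By dominated convergence there is a $\gamma>0$ for which
$\rho=\E[e^{\gamma\chi}{\bf 1}_{\chi>0}]<1$. The function
$e^{\gamma z}{\bf 1}_{z>0}$ is increasing, so conditioning successively gives
\[
\E\bigl[e^{\gamma(z_0+\cdots+z_{j-1})}{\bf 1}_{J\ge j}\bigr]
\le e^{\gamma}\rho^{\,j-1}.
\]
In particular $J$ is finite almost surely. Summing over $j$ yields
$\E[e^{\gamma g_0}]\le e^\gamma/(1-\rho)$, and Markov's inequality proves
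the lemma.

\subsubsection{The shuffle algorithm}
\label{su-shufflealg}

We do not know the cut points in advance, so we try every $k$ at once. Let
$\Gamma=\lceil A\log N\rceil$, with a constant $A$ to be chosen below. Only
$n+\Gamma$ of the extra rows and columns are needed.

\begin{tabbing}
{\bf Parallel Shuffle Algorithm}\\
\hspace*{.25in}\={\bf beg}\={\bf in}\\
\>\>1. \=Generate the marks. For each $\theta$, renumber the active rows
and columns.\\
\>\>2.\>For each $\theta$ and each $0\le k<n$, find the cells of
$\sigma_k$ that lie in\\
\>\>\>$\{k+1,\ldots,k+\Gamma\}^2$. Find $g_k$, or find that $g_k>\Gamma$.\\
\>\>3.\>If some $g_k$ exceeds $\Gamma$, evaluate $\Lambda$ cell by cell
with the same marks,\\
\>\>\>and return the result.\\
\>\>4.\>For each $\theta$, list the cut points $k_j<n$ by pointer jumping
in Eq.~(\ref{eq-cuts}).\\
\>\>5.\>For each $\theta$, assemble $\sigma$ from the $\sigma_{k_j}$. Change
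the bits of row $r$ and\\
\>\>\>column $\sigma(r)$ whenever $(r,\sigma(r))\in\Lambda_\theta$.\\
\>\>6.\>Add the $L$ bits of each wire, and write the sum at its final
position.\\
\>{\bf end}.
\end{tabbing}

By Sections~\ref{su-matchings} and~\ref{su-cuts}, the output is the same
function of the marks whether the algorithm ends at Step~3 or at Step~6.
No sample is ever discarded, so the output has exactly the required law.

We now count resources. In Step~2 each square is processed one antidiagonal
at a time. Cells on an antidiagonal lie in distinct rows and columns, so
this takes $O(\Gamma)$ time with $\Gamma$ processors and causes no write
conflicts. A scan through the rows of the square then finds $g_k$ if it is
at most $\Gamma$. In Step~5 the pieces belonging to different cut points
use disjoint sets of at most $\Gamma$ rows and columns. Steps~1, 4 and~6
use prefix sums and pointer jumping. Apart from the evaluation in Step~3,
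a whole layer thus takes time $O(\log N)$ with $O(L^2\log N)$ processors.

The doubling algorithm has $O(\log N)$ rounds, each with at most $K$ calls
of APPLY, and each call has $O(\log N)$ layers. This gives time
$O(\log^3N)$ with $O(N^3\log N)$ processors. In the entire run $O(N^4)$
values $g_k$ are examined. By Lemma~\ref{le-cut} and a union bound, we can
choose $A$ so that the probability of any of them exceeding $\Gamma$ is at
most $N^{-\max(a,2)}$. Even then the running time is $O(N^2\log^2N)$, so
its expectation is $O(\log^3N)$. This proves Theorem~\ref{th-main}.

\subsection{An algorithm based on matrix ranks}
\label{su-rank}

The doubling algorithm does not produce the intermediate surfaces.
Polylogarithmically many of them can be sampled jointly by running it on
successive intervals of time. For special values of $q$ all of them can be
obtained at once.

\begin{theorem}
\label{th-rank}
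Let $q=1/Q$, where $Q$ is a fixed prime power. For the single-step model on
a segment with pinned ends and any initial surface, the history
$(h_0,\ldots,h_K)$ can be sampled exactly in worst-case time $O(\log^2N)$
with polynomially many processors.
\end{theorem}

The idea is Iwahori's realization of the Hecke algebra by matrices over the
finite field $\mathbb{F}_Q$~\cite{Iw}. Related Markov chains are studied
in~\cite{DiRaSi,Kn}. What we add is the consequence for parallel time, and
the case needed has a short direct proof. Let $\eta$ be the word of $h_0$.

\begin{tabbing}
{\bf Parallel Rank Algorithm}\\
\hspace*{.25in}\={\bf beg}\={\bf in}\\
\>\>1. \=Let $A_0$ be the $L\times L$ diagonal matrix over $\mathbb{F}_Q$
with diagonal $\eta$.\\
\>\>2.\>For each $t$, choose a site $i_t$ uniformly. Let $B_t$ be the
identity except for\\
\>\>\>a uniformly random invertible block in rows and columns $i_t,i_t+1$.\\
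\>\>3.\>For each $t$, compute $A_t\leftarrow A_0B_1\cdots B_t$.\\
\>\>4.\>For each $t$ and $j$, let $R_t(j)$ be the rank of the first $j$
columns of $A_t$.\\
\>\>5.\>Output $h_t(j)\leftarrow h_0(0)+2R_t(j)-j$.\\
\>{\bf end}.
\end{tabbing}

The formula in Step~5 is correct at $t=0$. Condition on the first $t-1$
steps and on $i_t=i$. Multiplication by $B_t$ preserves the span of the
first $j$ columns for every $j\ne i$, so only $h(i)$ can change. If
$h(i-1)\ne h(i+1)$, then $h(i)$ is determined by its neighbors and does not
change either.

Suppose that $h(i-1)=h(i+1)$. Modulo the span of the first $i-1$ columns of
$A_{t-1}$, columns $i$ and $i+1$ span a line. They are $\alpha e$ and
$\beta e$ for some $e\ne0$ and $(\alpha,\beta)\ne(0,0)$. The new column $i$
is $(\alpha x+\beta y)e$, where $(x,y)$ is uniform among the $Q^2-1$
nonzero vectors. It vanishes for $Q-1$ of them. Thus site $i$ ends up as a
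local minimum with probability $1/(Q+1)=q/(1+q)$, and as a local maximum
otherwise. This is the growth rule of Section~\ref{su-sos}.

Each product in Step~3 is computed by a binary tree of matrix
multiplications in time $O(\log K\log L)$. The ranks take time
$O(\log^2L)$. This proves Theorem~\ref{th-rank}.

\section{History dependence on general graphs}
\label{se-hard}

Both algorithms use the geometry of the segment. On general substrates any
fixed positive rate of evaporation is enough to simulate arbitrary
computations.

\begin{theorem}
\label{th-hard}
Fix a rational $q\in(0,1]$ and either the RSOS model or the single-step
model. Suppose that, given a graph, an initial surface and a number $K$ in
unary, $h_K$ can be sampled with error $1/4$ in expected polylogarithmic
time using polynomially many processors. Then
$\mathbf{P}\subseteq\mathbf{BPNC}$.
\end{theorem}

Let $H$ be an instance, with $n$ vertices, of the problem in
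Section~\ref{su-pcomplete}. We construct a substrate on which the final
height of one site gives the answer with probability $1-O(1/n)$. Put
$\tau=n^3$ and $M=n^{12}$. Constants may depend on $q$.

\subsection{The substrate}
\label{su-substrate}

The construction has four kinds of parts. It is the same for $\delta=1$ and
$\delta=2$.

\begin{description}
\item[Anchors.] For each height $b$ that is needed, there is one site of
initial height $b$, called anchor $b$. It has $M$ leaves attached, each of
initial height $b+1$. The anchor cannot descend while some leaf is at
$b+1$, and it cannot rise while some leaf is at $b-1$.

\item[Switches.] A switch with {\em base\/} $b$ is a site joined to anchors
$b+1$ and $b+\delta-1$, which coincide when $\delta=2$. While the anchors
stay in place its height is either $b$ ({\em low\/}) or $b+\delta$
({\em high\/}). A {\em rising\/} switch starts low and a {\em falling\/}
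switch starts high. A switch {\em fires\/} when it first changes its height.

\item[Latches.] Each switch has $M$ latch sites of initial height $b+1$. A
latch is joined only to its switch and to one anchor. This is anchor
$b+\delta$ for a rising switch and anchor $b$ for a falling switch. Before
the switch fires, its latches have heights in $[b+\delta-1,b+1]$, so they
never obstruct the firing. Afterwards the two neighbors of a latch have
equal heights, and the latch moves like a leaf. A latch at $b+\delta+1$
prevents a rising switch from returning, and a latch at $b-1$ does the same
for a falling switch.

\item[Links.] A link is a bond between switches $x$ and $y$ with bases $b$
and $b+1$ respectively. Of their four joint states it forbids exactly one,
that in which $x$ is low and $y$ is high. In the other three states their
heights differ by $1$ or by $\delta-1$.
\end{description}

Represent vertex $k$ of $H$ by a switch $x_k$. Use falling switches with
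base $0$ for one side of $H$ and rising switches with base $1$ for the
other. For each edge of $H$ add a link. It forbids exactly the state in
which both of its ends are in their fired positions.

Next attach to each $x_k$ a {\em timer}, which is a path of $\ell_k$ further
switches joined by links. If $x_k$ is rising, these are rising switches with
bases $0,-1,\ldots,1-\ell_k$, and $\ell_k=k\tau$. If $x_k$ is falling, they
are falling switches with bases $1,2,\ldots,\ell_k$, and
$\ell_k=\lceil qk\tau\rceil$. In both cases the first switch listed is
linked to $x_k$. The links make the switches of a timer fire one after
another, beginning at the far end, and $x_k$ cannot fire until all of them
have done so.

The initial heights form a surface. There are $O(n^5)$ anchors and switches
and $O(n^{17})$ sites in all, and the construction can be carried out in
logarithmic space.

\subsection{Correctness of the reduction}
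\label{su-reduction}

It is convenient to work in continuous time. Give each site a Poisson clock
of rate $1$ for proposing depositions and another of rate $q$ for proposing
evaporations. The state after the $K^{\rm th}$ ring is distributed as
$h_K$. Let
\[
t_1=(n+1)\tau,\qquad K=\lceil 2t_1(1+q)|V|\rceil .
\]
By Chebyshev's inequality the $K^{\rm th}$ ring occurs between times $t_1$
and $3t_1$ with probability $1-O(1/n)$.

The {\em ideal process\/} uses the same clocks, but ignores all proposals at
anchors and at switches that have fired. We first show that it computes the
independent set. We then show that the true process agrees with it until
time $3t_1$.

In the ideal process the timer of $x_k$ finishes at a time $S_k$ that is a
sum of $\ell_k$ independent exponential variables. Their rate is $1$ if
$x_k$ is rising and $q$ if it is falling. Thus $S_k$ has mean $k\tau+O(1)$
and variance $O(n\tau)$. By Chebyshev's inequality, $|S_k-k\tau|<\tau/4$ for
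all $k$, except with probability $O(n^2/\tau)=O(1/n)$. The clock that can
fire $x_k$ rings within time $\tau/4$ after $S_k$ for all $k$, except with
probability at most $ne^{-q\tau/4}$.

On these events, the first attempt by $x_k$ after its timer finishes comes
after the corresponding attempts by $x_1,\ldots,x_{k-1}$, and before any
later timer finishes. It succeeds if and only if no earlier neighbor in $H$
has fired. If it fails, $x_k$ is blocked forever. From time $t_1$ on, the
fired switches $x_k$ are therefore the lexicographically first maximal
independent set.

Call it a {\em fault\/} when the ideal process ignores a legal move. The two
processes coincide until the first fault. In the ideal process the $M$
leaves of an anchor evolve independently, each with at most three possible
heights. By the strong Markov property, the same holds for the $M$ latches
of a switch from the moment it fires.

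Consider such a leaf or latch after it has evolved for a time $s$, and let
$u=\min(s,1)$. Suppose that in the last $u$ units of time one of its clocks
rang exactly twice and the other did not ring. Then it is at its extreme
height in the direction of the first clock, wherever it started. For either
direction this has probability at least $cu^2$, where $c=q^2e^{-2}/2$.
Hence a given move of an anchor at time $s$, or the return of a switch at
time $s$ after its firing, is legal with probability at most $e^{-cMu^2}$.
A fired switch cannot move further in its original direction because of its
anchors.

The expected number of faults caused by a given clock is its rate, which is
at most one, times the expected duration for which its move is legal and
ignored. The expected total number of faults up to time $3t_1$ is therefore
at most
\[
O(n^5)\int_0^{3t_1}e^{-cM\min(s,1)^2}\,ds
\;=\;O(n^5)\bigl(M^{-1/2}+t_1e^{-cM}\bigr)\;=\;O(1/n).
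\]

It follows that with probability $1-O(1/n)$, vertex $n$ is selected if and
only if $h_K(x_n)\ne h_0(x_n)$. Run the supposed sampler and stop it at one
hundred times the bound on its expected running time. The result decides a
{\bf P}-complete problem with error probability at most
$1/4+1/100+O(1/n)$, which is below $1/3$ for large $n$. Smaller instances
are solved directly. This proves Theorem~\ref{th-hard}.

\section{Discussion}
\label{se-discussion}

Without evaporation, solid-on-solid growth has a fast parallel algorithm on
every substrate. With evaporation it is history dependent on general
graphs, assuming $\mathbf{P}\not\subseteq\mathbf{BPNC}$. Nevertheless the
final surface of the single-step model on a pinned segment can still be
sampled quickly. An exact representation by minimum weight paths is thus
not needed for the fast simulation of a KPZ growth model. What the doubling
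algorithm uses instead is that an interval of time has a short random
summary, and that two summaries can be merged in distribution.

Several cases are left open. Cut points become rare as $q$ approaches one,
so the constant in Theorem~\ref{th-main} diverges, and the weakly
asymmetric regime in which $q$ tends to one with $N$ is not covered. We have
not treated a ring, where the Hecke algebra is replaced by its affine
version. We can sample the entire history when $1/q$ is a prime power, but
not for general $q$. It would be surprising if the complexity of a growth
model depended on the arithmetic of its rates, and we conjecture that this
restriction can be removed.

Finally, the hard substrates of Section~\ref{se-hard} have sites of large
degree and specially prepared initial surfaces. They do not settle the
complexity of the RSOS model with evaporation on a line, or of either model
with evaporation on a two-dimensional lattice. For these models we know of
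no substitute for the Hecke relations.

\begin{thebibliography}{99}

\bibitem{AgCoHe} A.~Aggarwal, I.~Corwin and M.~Hegde, KPZ fixed point
convergence of the ASEP and stochastic six-vertex models, arXiv:2412.18117.

\bibitem{AlDrHeRi} F.~C. Alcaraz, M.~Droz, M.~Henkel and V.~Rittenberg,
Reaction-diffusion processes, critical dynamics, and quantum chains,
{\em Ann. Phys.} {\bf 230}, 250 (1994).

\bibitem{AnHuSaSc} N.~Anari, N.~Hu, A.~Saberi and A.~Schild, Sampling
arborescences in parallel, arXiv:2012.09502.

\bibitem{BaBh} R.~Basu and N.~Bhatnagar, Limit theorems for longest monotone
subsequences in random Mallows permutations, {\em Ann. Inst. H. Poincar\'e
Probab. Statist.} {\bf 53}, 1934 (2017).

\bibitem{Bu} A.~Bufetov, Interacting particle systems and random walks on
Hecke algebras, arXiv:2003.02730.

\bibitem{DiRaSi} P.~Diaconis, A.~Ram and M.~Simper, Double coset Markov
chains, {\em Forum Math. Sigma} {\bf 11} (2023).

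\bibitem{GnOl} A.~Gnedin and G.~Olshanski, $q$-exchangeability via
quasi-invariance, {\em Ann. Probab.} {\bf 38}, 2103 (2010).

\bibitem{GrHoRu} R.~Greenlaw, H.~J. Hoover and W.~L. Ruzzo, {\em Limits to
Parallel Computation: P-Completeness Theory} (Oxford University Press, 1995).

\bibitem{Iw} N.~Iwahori, On the structure of a Hecke ring of a Chevalley
group over a finite field, {\em J. Fac. Sci. Univ. Tokyo} {\bf 10}, 215 (1964).

\bibitem{KiKo} J.~M. Kim and J.~M. Kosterlitz, Growth in a restricted
solid-on-solid model, {\em Phys. Rev. Lett.} {\bf 62}, 2289 (1989).

\bibitem{Kn} A.~Knutson, Randomly juggling backwards, in {\em Connections in
Discrete Mathematics} (Cambridge University Press, 2018).

\bibitem{LiYi} H.~Liu and Y.~Yin, Simple parallel algorithms for single-site
dynamics, in {\em Proc. 54th ACM Symposium on Theory of Computing} (2022).

\bibitem{Mac} J.~Machta, The computational complexity of pattern formation,
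{\em J. Stat. Phys.} {\bf 70}, 949 (1993).

\bibitem{MaGr} J.~Machta and R.~Greenlaw, The parallel complexity of growth
models, {\em J. Stat. Phys.} {\bf 77}, 755 (1994).

\bibitem{MaGr2} J.~Machta and R.~Greenlaw, The computational complexity of
generating random fractals, {\em J. Stat. Phys.} {\bf 82}, 1299 (1996).

\bibitem{MaSu} E.~W. Mayr and A.~Subramanian, The complexity of circuit
value and network stability, {\em J. Comput. System Sci.} {\bf 44}, 302 (1992).

\bibitem{MeRaSaBa} P.~Meakin, P.~Ramanlal, L.~M. Sander and R.~C. Ball,
Ballistic deposition on surfaces, {\em Phys. Rev. A} {\bf 34}, 5091 (1986).

\bibitem{Mi} S.~Miyano, The lexicographically first maximal subgraph
problems: P-completeness and NC algorithms, {\em Math. Systems Theory}
{\bf 22}, 47 (1989).

\bibitem{Mu} K.~Mulmuley, A fast parallel algorithm to compute the rank of a
matrix over an arbitrary field, {\em Combinatorica} {\bf 7}, 101 (1987).

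\bibitem{PlRaLi} M.~Plischke, Z.~R\'acz and D.~Liu, Time-reversal invariance
and universality of two-dimensional growth models, {\em Phys. Rev. B}
{\bf 35}, 3485 (1987).

\bibitem{Te} S.-H. Teng, Independent sets versus perfect matchings,
{\em Theoret. Comput. Sci.} {\bf 145}, 381 (1995).

\bibitem{Tik} M.~Tikhonov, Random permutations from $q$-Demazure products,
arXiv:2604.06532.

\bibitem{Tis} A.~Tiskin, Fast distance multiplication of unit-Monge matrices,
{\em Algorithmica} {\bf 71}, 859 (2015).

\end{thebibliography}

\end{document}
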